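# The Bethe Partition Function of Randomly Wired Bipartite Factor Graphs based on Matroids and Real Stable Polynomials

Claude

*Autonomous unpublished manuscript*

#### Abstract

Huang and Vontobel showed that computing the Bethe partition function is a convex problem for bipartite normal factor graphs based on multi-affine homogeneous real stable polynomials. For these graphs, the Bethe partition function is a lower bound on the partition function, but it can be too small by a factor exponential in the number $n$ of edges.

We prove that this happens for very few wirings. Fix arbitrary nonnegative local functions, each given by a multi-affine real stable polynomial or by the bases, independent sets, or spanning sets of a matroid. Join the two sides by a uniformly random permutation. With probability at least $1-\mathrm e^{-n}$, the partition function and its Bethe approximation then agree up to a factor $\exp(o(n))$, simultaneously for all positive edge weights. Hard constraints are allowed and node degrees are unrestricted, so each side may be a single arbitrary matroid.

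The logarithmic error is $O(n\log\log n/\sqrt{\log n})$ in general. For real stable polynomials it is $O(n\log\log n/\log n)$, which is optimal up to the factor $\log\log n$. When the edge constraints are softened by a fixed amount, every fixed point of the sum-product algorithm also gives marginals with vanishing mean squared error.

## I. Introduction

Many counting problems ask for the partition function $Z$ of a standard normal factor graph (S-NFG). The sum-product algorithm (SPA) and the associated Bethe partition function $Z_{\mathrm B}$ provide an approximation that is exact on cycle-free graphs [2]. For graphs with cycles, one wants to know when this approximation is accurate.

The best understood case is the permanent of a nonnegative $r\times r$ matrix. Vontobel [3] proved that the Bethe free energy function is convex, Gurvits [4] proved $Z\ge Z_{\mathrm B}$, and Anari and Rezaei [5] proved the tight bound $Z\le 2^{r/2}Z_{\mathrm B}$. Recently, Dong and Jain [6] replaced $2^{r/2}$ by $2^{2r/g}$ for support graphs of girth at least $g$.

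Huang and Vontobel [1] extended the convexity result to bipartite S-NFGs based on multi-affine homogeneous real stable (MAHRS) polynomials. Using matroid intersection, they also showed that the projected local marginal polytope is the convex hull of the valid configurations. The bound $Z\ge Z_{\mathrm B}$ remains true in this setting [7], [8].

In the class of [1], a product of local functions is again a local function. Hence all nodes on one side can be merged without changing $Z$ or $Z_{\mathrm B}$. What remains is a pair of weighted matroids joined by parallel edges. This suggests that the accuracy of $Z_{\mathrm B}$ depends on the relative position of the two matroids, and that sparsity of the graph is not essential.

The existing results on asymptotic exactness that we know of, e.g., [6], [9]–[11], rely on large girth or on locally tree-like structure. They do not apply to two large indecomposable nodes. For common bases of arbitrary matroids of rank $r$, an entropy-based convex program is accurate within a factor $2^{O(r)}$ [12], and randomized approximation schemes were recently announced [13], [14]. Hessler and Wästlund [15] solved a random optimization problem with a matroid on each side. None of these results shows that the Bethe partition function is asymptotically exact.

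In this paper, we fix the local functions arbitrarily and choose only the wiring at random. Our main contributions are as follows.

1) For almost every wiring, $Z$ and $Z_{\mathrm B}$ agree up to a factor $\exp(o(n))$, where $n$ is the number of edges. This holds for nonnegative local functions given by multi-affine real stable polynomials or by arbitrary matroids. The positive edge weights may be unbounded and may be chosen after the wiring is known.
2) For real stable polynomials, our bound on the logarithmic error is optimal up to a factor $\log\log n$.
3) For the same wirings, the exact and Bethe free energy functions agree up to $o(n)$ on the whole polytope studied in [1].
4) For the same wirings, and after a fixed softening of the edges, every SPA fixed point gives asymptotically correct marginals in mean square.

The errors are measured in terms of $n$, so the results are most informative when the rank is proportional to $n$. We make no claim about the cost of evaluating the local polynomials or about convergence of the SPA iterations.

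Section II defines the S-NFGs. Section III states the results on the Bethe partition function. Section IV studies the SPA and derives the main theorem. The remaining proofs are in the appendices.

### A. Basic Notations and Definitions

Logarithms are natural unless a base is shown, and $0\log 0\triangleq0$. We write $\boldsymbol z^{\boldsymbol x}\triangleq\prod_a z_a^{x_a}$. For a probability mass function (PMF) $\lambda$ on a product set, $\lambda_a$ is its marginal at coordinate $a$ and $H(\lambda)$ is its entropy. The binary entropy function is $h$. A *contraction* is a complex square matrix of operator norm at most one.

## II. A Randomly Wired Standard Normal Factor Graph

We first specify the local functions. (For Lorentzian polynomials, see Appendix A.)

**Definition 1.** Let $g:\{0,1\}^{\mathcal A}\to\mathbb R_{\ge0}$ be a nonzero function, where $\mathcal A$ is finite.

1) Define $p_g(\boldsymbol z)\triangleq\sum_{\boldsymbol x}g(\boldsymbol x)\boldsymbol z^{\boldsymbol x}$ and $p_g^*(\boldsymbol z)\triangleq\sum_{\boldsymbol x}g(\boldsymbol x)\boldsymbol z^{\boldsymbol 1-\boldsymbol x}$.
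2) We call $g$ *bi-Lorentzian* if each of $p_g$ and $p_g^*$ is obtained from a Lorentzian polynomial by setting its additional variables, if any, to one.
3) A *reweighting* of $g$ is a function $g(\boldsymbol x)\prod_a\theta_a(x_a)$ with $\theta_a(0),\theta_a(1)>0$.

**Proposition 2.** The following functions are bi-Lorentzian.

1) Every nonzero $g\ge 0$ for which $p_g$ is real stable.
2) The indicator functions of the bases, of the independent sets, and of the spanning sets of any matroid.
3) Reweightings of bi-Lorentzian functions, and products of bi-Lorentzian functions on disjoint sets of variables.

*Proof.* See Appendix A. ∎

**Definition 3.** Let $\mathcal I$ and $\mathcal J$ be disjoint sets of size $n$, whose elements are called left and right *sockets*. Let $\mathcal S\triangleq\mathcal I\cup\mathcal J$. The S-NFG $\mathsf N=\mathsf N(f,\pi)$ is specified by the following objects.

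1) A function $f(\boldsymbol x)=f_{\mathrm l}(\boldsymbol x_{\mathcal I})\,f_{\mathrm r}(\boldsymbol x_{\mathcal J})$ on $\{0,1\}^{\mathcal S}$, where $f_{\mathrm l}$ and $f_{\mathrm r}$ are bi-Lorentzian. They are the products of the local functions on the left and on the right.
2) A bijection $\pi:\mathcal I\to\mathcal J$, called the *wiring*. The edges are the pairs $\{a,\pi(a)\}$. We write $\bar a$ for the socket joined to $a\in\mathcal S$.

The set of valid configurations and the partition function are
$$
\mathcal C\triangleq\{\boldsymbol x\mid f(\boldsymbol x)>0,\ x_a=x_{\bar a}\ \forall a\},\qquad Z(\mathsf N)\triangleq\sum_{\boldsymbol x\in\mathcal C}f(\boldsymbol x).
$$

**Definition 4.** Fix partitions $\mathcal I=\bigcup_{i=1}^k\mathcal I_i$ and $\mathcal J=\bigcup_{i=1}^k\mathcal J_i$ into blocks with $|\mathcal I_i|=|\mathcal J_i|=n_i\ge1$. A *random wiring* is uniform among the bijections with $\pi(\mathcal I_i)=\mathcal J_i$ for all $i$. The average block size is $m\triangleq n/k$. The main case is $k=1$, where $m=n$.

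**Example 5.** This setup includes the following cases.

1) Every S-NFG of [1] has the form $\mathsf N(f,\pi)$. This covers permanents and weighted binary contingency tables.
2) If $f_{\mathrm l}$ and $f_{\mathrm r}$ indicate the bases of two matroids, then $Z(\mathsf N)$ counts their common bases after the ground sets are identified by $\pi$.
3) A uniformly random degree-$m$ cover of an S-NFG with $k$ edges is a random wiring with $k$ blocks of size $m$.

## III. The Accuracy of the Bethe Partition Function

**Definition 6.** Let $\mathcal L$ be the set of PMFs $\lambda$ on the support of $f$ such that $\lambda_a=\lambda_{\bar a}$ for all $a$. Define
$$
F_{\mathrm B}(\lambda)\triangleq-\mathbb E_\lambda[\log f]-H(\lambda)+\sum_{a\in\mathcal I}H(\lambda_a),\qquad
Z_{\mathrm B}(\mathsf N)\triangleq\exp\Big(-\min_{\lambda\in\mathcal L}F_{\mathrm B}(\lambda)\Big),
$$
with $Z_{\mathrm B}(\mathsf N)\triangleq0$ if $\mathcal L$ is empty.

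This is the usual Bethe partition function for every factorization of $f$ into local functions on disjoint sets of sockets. Indeed, replacing $\lambda$ by the product of its marginals at the function nodes does not decrease $H(\lambda)$ and leaves the other terms unchanged.

**Theorem 7.** There are absolute constants $C$ and $m_0$ with the following property. Let $f$ be as in Definition 3, and let $\pi$ be a random wiring with $m\ge m_0$. With probability at least $1-\mathrm e^{-n}$, for every reweighting $f'$ of $f$, the S-NFG $\mathsf N=\mathsf N(f',\pi)$ satisfies
$$
Z_{\mathrm B}(\mathsf N)\cdot\exp\Big(-Cn\frac{\log\log m}{\sqrt{\log m}}\Big)\le Z(\mathsf N)\le Z_{\mathrm B}(\mathsf N)\cdot\exp\Big(Cn\frac{\log\log m}{\log m}\Big).\tag{1}
$$

*Proof.* See the end of Section IV. ∎

For real stable local polynomials, the exponential factor on the left of (1) can be dropped by [7, Theorem 3.2] or [8, Theorem 1.1]. The next proposition shows that the factor on the right is close to optimal, already in that case.

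**Proposition 8.** There is an absolute constant $c>0$ with the following property. Let $n$ be a sufficiently large multiple of three, and let each side consist of $n/3$ nodes with polynomial $1+z_1+z_2+z_3$. For every wiring, some reweighting satisfies $Z(\mathsf N)\ge Z_{\mathrm B}(\mathsf N)\exp(cn/\log n)$.

*Proof.* See Appendix F. ∎

Because (1) holds for all weights at once, it controls the entire free energy function. For $\boldsymbol b\in[0,1]^{\mathcal I}$, consider the constraints $\lambda_a(1)=b_a$, $a\in\mathcal I$. Subject to them, let $F_{\mathrm B,\mathcal E}(\boldsymbol b)$ be the minimum of $F_{\mathrm B}$ over $\mathcal L$. Likewise, let $F_{\mathcal E}(\boldsymbol b)$ be the minimum of $-\mathbb E_\lambda[\log f]-H(\lambda)$ over PMFs on $\mathcal C$. A minimum over the empty set is $+\infty$.

For MAHRS polynomials, [1, Theorem 8] states that these two functions are finite on the same polytope. We can now compare their values.

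**Corollary 9.** On the event of Theorem 7, for all $\boldsymbol b\in[0,1]^{\mathcal I}$,
$$
F_{\mathrm B,\mathcal E}(\boldsymbol b)-Cn\frac{\log\log m}{\log m}\le F_{\mathcal E}(\boldsymbol b)\le F_{\mathrm B,\mathcal E}(\boldsymbol b)+Cn\frac{\log\log m}{\sqrt{\log m}}.
$$

**Corollary 10.** Consider two matroids of rank $r$ on $n\ge m_0$ elements, with $B_{\mathrm l}$ and $B_{\mathrm r}$ bases. Assume that, within each matroid, all elements lie in equally many bases. Identify the ground sets uniformly at random. With probability at least $1-\mathrm e^{-n}$, the number of common bases is
$$
\frac{B_{\mathrm l}B_{\mathrm r}}{\binom nr}\cdot\exp\Big(O\Big(\frac{n\log\log n}{\sqrt{\log n}}\Big)\Big).
$$

Vontobel [16] characterized $Z_{\mathrm B}$ by the *average* partition function of graph covers. In our class, almost every individual cover gives the same value.

**Corollary 11.** Let $\mathsf N_0$ be as in Definition 3, with $k$ edges, an arbitrary wiring, and $Z_{\mathrm B}(\mathsf N_0)>0$. For $m\ge m_0$, a uniformly random degree-$m$ cover $\tilde{\mathsf N}$ satisfies, with probability at least $1-\mathrm e^{-km}$,
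$$
\Big|\frac1m\log Z(\tilde{\mathsf N})-\log Z_{\mathrm B}(\mathsf N_0)\Big|\le Ck\frac{\log\log m}{\sqrt{\log m}}.
$$

*Proofs of Corollaries 9–11.* See Appendix F. ∎

## IV. Behavior of the Sum-Product Algorithm

With hard constraints, the SPA need not have a fixed point with positive messages. We therefore insert a soft equality node into each edge.

**Definition 12.** Fix $\varepsilon\in(0,1/3]$, and let $K\triangleq\begin{pmatrix}1&\varepsilon\\ \varepsilon&1\end{pmatrix}$, with rows and columns indexed by $\{0,1\}$.

1) The softened partition function is
$$Z_\varepsilon(\mathsf N)\triangleq\sum_{\boldsymbol x\in\{0,1\}^{\mathcal S}}f(\boldsymbol x)\prod_{a\in\mathcal I}K(x_a,x_{\bar a}).$$
Let $\tau$ be the PMF proportional to the summand.
2) The message entering socket $a$ is a positive PMF $\mu_a$ on $\{0,1\}$. The belief is $\beta(\boldsymbol x)\triangleq f(\boldsymbol x)\prod_{a\in\mathcal S}\mu_a(x_a)/Z_\mu$, where $Z_\mu$ is the normalizing constant. The message leaving socket $a$ is the vector $\nu_a\triangleq\beta_a/\mu_a$.
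3) The SPA replaces $\mu_a$ by the normalization of $K\nu_{\bar a}$. At a fixed point, define
$$
Z_a\triangleq\nu_a^{\mathsf T}K\nu_{\bar a},\qquad Z_{\mathrm{SPA}}\triangleq Z_\mu\prod_{a\in\mathcal I}Z_a .
$$

**Lemma 13.** For every S-NFG in Definition 3 and every $\varepsilon\in(0,1/3]$, an SPA fixed point exists, and every fixed point satisfies $Z_{\mathrm{SPA}}\ge Z_{\mathrm B}(\mathsf N)$. For any choice of fixed points, $Z_{\mathrm{SPA}}\to Z_{\mathrm B}(\mathsf N)$ as $\varepsilon\to0$.

*Proof.* See Appendix B. ∎

The following property of a wiring takes the place of large girth.

**Definition 14.** Let $\mathcal X$ be a finite alphabet, let $T:\mathcal X^{\mathcal S}\to\mathbb R_{\ge0}$, and let $\boldsymbol A=(A_a)_{a\in\mathcal I}$ be complex matrices indexed by $\mathcal X$. Define
$$
Z_\pi(T,\boldsymbol A)\triangleq\sum_{\boldsymbol x}T(\boldsymbol x)\prod_{a\in\mathcal I}A_a(x_a,x_{\pi(a)}),\qquad
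\|T\|\triangleq\max\Big|\sum_{\boldsymbol x}T(\boldsymbol x)\prod_{a\in\mathcal S}v_a(x_a)\Big|,
$$
where the maximum is over Euclidean unit vectors $v_a\in\mathbb C^{\mathcal X}$. For $m\ge4$, put
$$
M\triangleq\lfloor\log_4m\rfloor,\qquad\delta\triangleq\frac{\log\big(2\mathrm e(M+1)^5\big)}{M}.
$$
A wiring $\pi$ is *good* for $f$ if
$$
|Z_\pi(T,\boldsymbol A)|\le\mathrm e^{\delta n}\|T\|\tag{2}
$$
for all reweightings $T$ of $f$ and all $2\times2$ contractions $A_a$.

Note that $\delta=\Theta(\log\log m/\log m)$ as $m\to\infty$. A wiring that is good for $f$ is good for every reweighting of $f$.

**Theorem 15.** For $m\ge4$ and any nonzero $f:\{0,1\}^{\mathcal S}\to\mathbb R_{\ge0}$, a random wiring is good for $f$ with probability at least $1-\mathrm e^{-n}$.

*Proof.* See Appendix C. ∎

**Theorem 16.** Let $\mathsf N(f,\pi)$ be as in Definition 3. Assume that $\pi$ is good for $f$ and that $\delta\le1$. For $\varepsilon\in(0,1/3]$, put
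$$
\eta\triangleq\frac\delta\varepsilon\Big(10+2\log\frac1{\varepsilon^2\delta}\Big).
$$
Then every SPA fixed point satisfies
$$
\mathrm e^{-\eta n}\le\frac{Z_\varepsilon(\mathsf N)}{Z_{\mathrm{SPA}}}\le\mathrm e^{\delta n},\qquad
\frac1n\sum_{a\in\mathcal I}\big(\tau_a(1)-\beta_a(1)\big)^2\le\frac{\delta+\eta}{4\varepsilon^2}.
$$

*Proof.* See Appendix D. ∎

For fixed $\varepsilon$, both $\delta$ and $\eta$ tend to zero as $m\to\infty$.

It remains to return to hard constraints. The ratio $Z_\varepsilon/Z$ can be arbitrarily large, but it becomes small on the exponential scale after a suitable reweighting. For $\boldsymbol t\in\mathbb R_{>0}^{\mathcal I}$, let $\mathsf N_{\boldsymbol t}$ be obtained from $\mathsf N$ by multiplying $f$ by $\prod_{a\in\mathcal I}t_a^{x_a-x_{\bar a}}$. This changes neither $Z$ nor $Z_{\mathrm B}$.

**Lemma 17.** For every S-NFG in Definition 3 and every $\varepsilon\in(0,1/3]$,
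$$
\inf_{\boldsymbol t}Z_\varepsilon(\mathsf N_{\boldsymbol t})\le(1+2\varepsilon)^nZ(\mathsf N).
$$

*Proof.* See Appendix E. ∎

*Proof of Theorem 7.* By Theorem 15, it suffices to consider a good wiring. Choose $m_0$ large enough that $\delta\le1$. Theorem 16 gives
$$Z(\mathsf N)\le Z_\varepsilon(\mathsf N)\le\mathrm e^{\delta n}Z_{\mathrm{SPA}}.$$
Letting $\varepsilon\to0$ and using Lemma 13 proves the upper bound.

For the lower bound, we have
$$
(1+2\varepsilon)^nZ(\mathsf N)\overset{(a)}{\ge}\inf_{\boldsymbol t}Z_\varepsilon(\mathsf N_{\boldsymbol t})\overset{(b)}{\ge}\mathrm e^{-\eta n}Z_{\mathrm B}(\mathsf N),
$$
where step $(a)$ is Lemma 17, and where step $(b)$ applies Theorem 16 and Lemma 13 to every $\mathsf N_{\boldsymbol t}$. Take $\varepsilon=\log\log m/\sqrt{\log m}$, which is at most $1/3$ for large $m$. Then $2\varepsilon+\eta=O(\log\log m/\sqrt{\log m})$. ∎

## Appendix A: Lorentzian Polynomials

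A homogeneous polynomial of degree $d\ge2$ with nonnegative coefficients is *Lorentzian* if its support is M-convex and each partial derivative of order $d-2$ has a Hessian with at most one positive eigenvalue [17, Theorem 2.25]. Forms of degree at most one with nonnegative coefficients, including zero, also count as Lorentzian. We use the following results of [17].

- **(L1)** Homogeneous real stable polynomials with nonnegative coefficients are Lorentzian. So are quadratic forms with nonnegative coefficients and at most one positive eigenvalue. Products and nonnegative linear substitutions preserve the property (Section 2.1, Corollary 2.32, Theorem 2.10).
- **(L2)** Nonzero Lorentzian polynomials are log-concave on the positive orthant (Theorem 2.30).
- **(L3)** A Lorentzian polynomial $p$ satisfies $p\cdot\partial_i\partial_jp\le2\,\partial_ip\cdot\partial_jp$ on the nonnegative orthant (Proposition 2.19).
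- **(L4)** Let $\Phi$ be a degree-preserving linear operator on the polynomials of degree at most $d_i$ in each variable $z_i$. If its symbol $\Phi\big[\prod_i(z_i+u_i)^{d_i}\big]$ is Lorentzian, then $\Phi$ maps Lorentzian polynomials to Lorentzian polynomials (Theorem 3.2).

*Proof of Proposition 2.* Item 3 follows from (L1).

For Item 1, the polynomial $p_g^*(\boldsymbol z)=\boldsymbol z^{\boldsymbol1}p_g(1/\boldsymbol z)$ is also real stable. The homogenization of a real stable polynomial with nonnegative coefficients is real stable [18, Theorem 4.5], so (L1) applies.

For Item 2, the basis polynomials of a matroid and of its dual are Lorentzian [17, Theorem 3.10]. Spanning sets are complements of independent sets of the dual. It therefore remains to treat independent sets.

The polynomial $\sum_Iw^{|\mathcal A|-|I|}\prod_{a\in I}z_a$, summed over independent sets $I$, is Lorentzian [17, Section 4.3], [19]. We check that
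$$
q\triangleq\sum_Iw^{|I|}\prod_{a\notin I}z_a
$$
is Lorentzian too. Its support is a reflection of an M-convex set, and hence is M-convex. A nonzero quadratic derivative of $q$ has the form $\partial_w^j\prod_{a\notin U}\partial_{z_a}q$ with $|U|=j+2$, where $U$ has nullity at most two.

- If $U$ is independent, the derivative is $\partial_w^j\prod_{a\in U}(z_a+w)$.
- If $U$ has nullity one, let $U_0$ be its unique circuit. The derivative is $j!$ times the second elementary symmetric polynomial in the variables $z_a$, $a\in U_0$, and the linear form $(j+1)w+\sum_{a\in U\setminus U_0}z_a$.
- If $U$ has nullity two, the derivative is $j!$ times the basis polynomial of the dual of the restriction to $U$.

Each of these quadratics is Lorentzian. ∎

The next lemma uses the tangent-plane inequality that underlies entropic independence [20].

**Lemma 18.** Let $\beta$ be a bi-Lorentzian PMF on $\{0,1\}^{\mathcal S}$. Define $T_\beta(\boldsymbol x)\triangleq\beta(\boldsymbol x)/\prod_a\sqrt{\beta_a(x_a)}$ on the support of $\beta$, and $T_\beta\triangleq0$ elsewhere. Then $\|T_\beta\|\le1$. Moreover, every PMF $\lambda$ on that support satisfies
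$$
H(\lambda)+\mathbb E_\lambda[\log T_\beta]-\frac12\sum_{a\in\mathcal S}H(\lambda_a)\le0.\tag{3}
$$

*Proof.* By (L2), the functions $\log p_\beta$ and $\log p^*_\beta$ lie below their tangent planes at $\boldsymbol1$. Hence, for $\boldsymbol z\ge\boldsymbol0$,
$$
p_\beta(\boldsymbol z)\le\exp\sum_a\beta_a(1)(z_a-1),\qquad p^*_\beta(\boldsymbol z)\le\exp\sum_a\beta_a(0)(z_a-1).
$$
Given unit vectors $v_a$, put $\varphi_a(s)\triangleq|v_a(s)|^2/\beta_a(s)$ if $\beta_a(s)>0$, and $\varphi_a(s)\triangleq0$ otherwise. The Cauchy–Schwarz inequality gives
$$
\Big(\mathbb E_\beta\prod_a\sqrt{\varphi_a(x_a)}\Big)^2\le p_\beta\big((\varphi_a(1))_a\big)\cdot p_\beta^*\big((\varphi_a(0))_a\big)\le\exp\sum_a\big(\|v_a\|_2^2-1\big)=1.
$$
Thus $\|T_\beta\|\le1$. For (3), take $v_a=\sqrt{\lambda_a}$ and use Jensen's inequality in the form $\log\sum_{\boldsymbol x}G(\boldsymbol x)\ge H(\lambda)+\mathbb E_\lambda[\log G]$. ∎

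## Appendix B: Proof of Lemma 13

The SPA update is continuous and maps the set $\{\varepsilon/(1+\varepsilon)\le\mu_a(1)\le1/(1+\varepsilon)\ \forall a\}$ into itself. Brouwer's theorem gives a fixed point.

At a fixed point, $K\nu_{\bar a}$ is a multiple of $\mu_a$. Since $\nu_a^{\mathsf T}\mu_a=1$, we get $K\nu_{\bar a}=Z_a\mu_a$. Also $Z_a=Z_{\bar a}$. For $a\in\mathcal I$, define
$$
R_a(s,s')\triangleq\frac{K(s,s')}{Z_a\,\mu_a(s)\mu_{\bar a}(s')},\qquad\gamma_a(s,s')\triangleq\beta_a(s)\beta_{\bar a}(s')R_a(s,s').
$$
The fixed-point equations become
$$
\sum_{s'}R_a(s,s')\beta_{\bar a}(s')=1\quad\forall s,\qquad\sum_s\beta_a(s)R_a(s,s')=1\quad\forall s'.\tag{4}
$$
In particular, $\gamma_a$ is a PMF with marginals $\beta_a$ and $\beta_{\bar a}$.

We first prove $Z_{\mathrm{SPA}}\ge Z_{\mathrm B}$. We have $\gamma_a(s,s)\le\sqrt{\beta_a(s)\beta_{\bar a}(s)}$. Whenever the right-hand side is positive, this inequality reads
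$$
\frac{\mu_a(s)\mu_{\bar a}(s)}{\sqrt{\beta_a(s)\beta_{\bar a}(s)}}\ge\frac1{Z_a}.
$$
For $\lambda\in\mathcal L$, the equalities $\lambda_a=\lambda_{\bar a}$ therefore give
$$\mathbb E_\lambda[\log T_\beta]\ge\mathbb E_\lambda[\log f]-\log Z_{\mathrm{SPA}}.$$
The belief $\beta$ is a reweighting of $f$, so (3) applies and yields $-F_{\mathrm B}(\lambda)\le\log Z_{\mathrm{SPA}}$.

Next, take logarithms in the definitions of $\beta$ and $R_a$, and average with respect to $\beta$ and $\gamma_a$, respectively. This gives
$$
\log Z_{\mathrm{SPA}}=H(\beta)+\mathbb E_\beta[\log f]+\sum_{a\in\mathcal I}\Big(\big(\gamma_a(0,1)+\gamma_a(1,0)\big)\log\varepsilon-I(\gamma_a)\Big),\tag{5}
$$
where $I(\gamma_a)\ge0$ is the mutual information of $\gamma_a$.

If $\limsup_{\varepsilon\to0}Z_{\mathrm{SPA}}=0$, we are done. Otherwise, choose a sequence that attains the limit superior and along which $\beta$ and all $\gamma_a$ converge. By (5), the off-diagonal entries of $\gamma_a$ tend to zero. Thus $\beta$ tends to some $\lambda\in\mathcal L$, and $I(\gamma_a)\to H(\lambda_a)$. Dropping the nonpositive terms containing $\log\varepsilon$, we obtain
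$$\limsup_{\varepsilon\to0}\log Z_{\mathrm{SPA}}\le-F_{\mathrm B}(\lambda)\le\log Z_{\mathrm B}(\mathsf N).$$
∎

## Appendix C: Proof of Theorem 15

The proof has three steps.

1) The average of $Z_\pi$ over wirings is bounded in terms of $\|T\|$.
2) This norm behaves well under tensor products, so the bound extends to high moments. Galanis et al. [21] used induced matrix norms in a related way for moments of spin systems.
3) After taking $M$-th tensor powers, all reweightings and contractions are controlled by one finite family.

For $T$ on $\mathcal X^{\mathcal S}$ and $T'$ on $(\mathcal X')^{\mathcal S}$, we regard $T\otimes T'$ as a function on $(\mathcal X\times\mathcal X')^{\mathcal S}$. The following lemma is known; see, e.g., [22].

**Lemma 19.** If $0\le T\le T'$, then $\|T\|\le\|T'\|$. If $T,T'\ge0$, then $\|T\otimes T'\|\le\|T\|\,\|T'\|$.

*Proof.* For nonnegative functions, it suffices to maximize over nonnegative vectors. This gives the first claim. For the second, fix $\boldsymbol x$ and use
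$$
\sum_{\boldsymbol x'}T'(\boldsymbol x')\prod_av_a(x_a,x_a')\le\|T'\|\prod_a\|v_a(x_a,\cdot)\|_2.
$$
Multiply by $T(\boldsymbol x)$ and sum over $\boldsymbol x$. Each map $s\mapsto\|v_a(s,\cdot)\|_2$ is a unit vector, so the claim follows. ∎

**Lemma 20.** Let $|\mathcal X|=D\le m$. Let $T\ge0$ and the contractions $A_a$ be fixed independently of $\pi$. Then $|\mathbb E_\pi Z_\pi(T,\boldsymbol A)|\le4^n\|T\|$.

*Proof.* Let $v_1,\dots,v_k$ be independent uniform unit vectors in $\mathbb C^D$, and let $i(a)$ be the index of the block containing $a$. The average of the permutation operators on $(\mathbb C^D)^{\otimes n_i}$ equals
$$\binom{n_i+D-1}{n_i}\,\mathbb E\big[(v_iv_i^*)^{\otimes n_i}\big],$$
since both are the projection onto the symmetric subspace [23]. Applying this identity in every block gives
$$
\mathbb E_\pi Z_\pi(T,\boldsymbol A)=\prod_{i=1}^k\binom{n_i+D-1}{n_i}\cdot\mathbb E\sum_{\boldsymbol x}T(\boldsymbol x)\prod_{a\in\mathcal I}(A_av_{i(a)})(x_a)\prod_{a\in\mathcal J}\overline{v_{i(a)}(x_a)}.
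$$
The sum has modulus at most $\|T\|$. The product of the binomial coefficients is at most $2^{n+kD}\le4^n$. ∎

Now we prove Theorem 15. For $\boldsymbol\kappa\in\{0,\dots,M\}^{\mathcal S}$, let $f_{\boldsymbol\kappa}$ equal $f^{\otimes M}$ on the tuples with $\boldsymbol x^{(1)}+\dots+\boldsymbol x^{(M)}=\boldsymbol\kappa$, and zero elsewhere. Discard the indices with $f_{\boldsymbol\kappa}=0$, and put $T_{\boldsymbol\kappa}\triangleq f_{\boldsymbol\kappa}/\|f_{\boldsymbol\kappa}\|$.

If $T$ is a reweighting of $f$, then the ratio $T^{\otimes M}/f^{\otimes M}$ on the support depends only on $\boldsymbol\kappa$. By Lemma 19,
$$
T^{\otimes M}=\sum_{\boldsymbol\kappa}c_{\boldsymbol\kappa}T_{\boldsymbol\kappa},\qquad0\le c_{\boldsymbol\kappa}\le\|T^{\otimes M}\|\le\|T\|^M.\tag{6}
$$

The entries of $A^{\otimes M}$ are monomials of degree $M$ in the four entries of $A$. Hence the matrices $A^{\otimes M}$, with $A$ a $2\times2$ contraction, span a complex space of dimension $d\le(M+1)^3$. By compactness, we can choose contractions $B_1,\dots,B_d$ that maximize the modulus of the determinant of $(B_1^{\otimes M},\dots,B_d^{\otimes M})$ in a fixed basis of this space. By Cramer's rule, every contraction $A$ satisfies
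$$
A^{\otimes M}=\sum_{j=1}^d\alpha_jB_j^{\otimes M},\qquad|\alpha_j|\le1.\tag{7}
$$

Insert (6) and (7) into the identity $Z_\pi(T,\boldsymbol A)^M=Z_\pi\big(T^{\otimes M},(A_a^{\otimes M})_a\big)$. For all reweightings $T$ and all contractions $A_a$, we get
$$|Z_\pi(T,\boldsymbol A)|^M\le\|T\|^M\,W(\pi),$$
where
$$
W(\pi)\triangleq\sum_{\boldsymbol\kappa}\ \sum_{\boldsymbol j\in\{1,\dots,d\}^{\mathcal I}}\big|Z_\pi\big(T_{\boldsymbol\kappa},(B_{j_a}^{\otimes M})_a\big)\big|.
$$

The square of a summand of $W(\pi)$ equals
$$Z_\pi\big(T_{\boldsymbol\kappa}\otimes T_{\boldsymbol\kappa},(B_{j_a}^{\otimes M}\otimes\overline{B}_{j_a}^{\otimes M})_a\big).$$
Its alphabet has size $4^M\le m$. By Lemmas 19 and 20, this square has expectation at most $4^n$, so the summand has expectation at most $2^n$. There are at most $(M+1)^{2n}(M+1)^{3n}$ summands.

By Markov's inequality, with probability at least $1-\mathrm e^{-n}$,
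$$W(\pi)\le\big(2\mathrm e(M+1)^5\big)^n=\mathrm e^{M\delta n}.$$
On this event, (2) holds. ∎

## Appendix D: Proof of Theorem 16

We insert a complex parameter into the loop series [24]. Goodness bounds the resulting polynomial from above on a disc. Its value at the origin then forces a lower bound near the point of interest. Moment bounds and complex analysis were combined in a related way for random permanents in [25].

We begin with a standard type of minimum-modulus estimate.

**Lemma 21.** Let $Q$ be a polynomial with $|Q|\le1$ on the closed unit disc and $Q(0)\ne0$. Let $J\subseteq[0,1-\varepsilon]$ be a closed interval of length $\ell>0$. Then
$$
\max_{x\in J}\log|Q(x)|\ge\frac{8+2\log(1/\ell)}{\varepsilon}\,\log|Q(0)|.
$$

*Proof.* Divide $Q$ by the Blaschke product of its zeros $w$ in the open disc, counted with multiplicity. This gives
$$
-\log|Q(x)|=u(x)+\sum_wG_w(x),\qquad G_w(x)\triangleq\log\Big|\frac{1-\overline wx}{x-w}\Big|,
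$$
where $u$ is nonnegative and harmonic in the open disc. It suffices to show that the average of each term over $J$ is at most $\varepsilon^{-1}(8+2\log(1/\ell))$ times its value at zero. Note that $G_w(0)\ge1-|w|$.

- Harnack's inequality gives $u(x)\le2u(0)/\varepsilon$ on $J$.
- If $1-|w|\le\varepsilon/2$, then $|x-w|\ge(1-x)/2$ on $J$. Hence
$$
G_w(x)=\frac12\log\Big(1+\frac{(1-x^2)(1-|w|^2)}{|x-w|^2}\Big)\le\frac{8(1-|w|)}{1-x}\le\frac8\varepsilon\,G_w(0).
$$
- If $1-|w|>\varepsilon/2$, then $G_w(0)>\varepsilon/2$. Moreover, $G_w(x)\le\log(2/|x-w|)$, whose average over $J$ is at most $\log(4\mathrm e/\ell)\le4+\log(1/\ell)$. ∎

Fix an SPA fixed point and use the notation of Appendix B. Define
$$
P(t)\triangleq\mathbb E_\beta\prod_{a\in\mathcal I}\Big(1+t\big(R_a(x_a,x_{\bar a})-1\big)\Big).
$$
Then $P(0)=1$ and $P(1)=Z_\varepsilon(\mathsf N)/Z_{\mathrm{SPA}}$.

**Upper bound.** We have $P(t)=Z_\pi\big(T_\beta,(A_a(t))_a\big)$, where
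$$
A_a(t)\triangleq\sqrt{\beta_a}\sqrt{\beta_{\bar a}}^{\,\mathsf T}+tN_a,\qquad N_a(s,s')\triangleq\sqrt{\beta_a(s)\beta_{\bar a}(s')}\,\big(R_a(s,s')-1\big).
$$
By (4), we have $N_a\sqrt{\beta_{\bar a}}=0$ and $\sqrt{\beta_a}^{\,\mathsf T}N_a=0$. In operator norm, it follows that $\|A_a(t)\|=\max\{1,|t|\,\|N_a\|\}$.

We claim that $\|N_a\|\le\rho\triangleq(1-\varepsilon)/(1+\varepsilon)$. If $\beta_a$ or $\beta_{\bar a}$ is a point mass, then (4) gives $N_a=0$. Otherwise, put $\omega\triangleq\sqrt{\gamma_a(0,0)\gamma_a(1,1)}$, so that $\sqrt{\gamma_a(0,1)\gamma_a(1,0)}=\varepsilon\omega$. By the Cauchy–Schwarz inequality, both $\beta_a(0)\beta_a(1)$ and $\beta_{\bar a}(0)\beta_{\bar a}(1)$ are at least $(1+\varepsilon)^2\omega^2$. Therefore
$$
\|N_a\|=|\det A_a(1)|=\frac{(1-\varepsilon^2)\,\omega^2}{\sqrt{\beta_a(0)\beta_a(1)\beta_{\bar a}(0)\beta_{\bar a}(1)}}\le\rho.
$$
The function $T_\beta$ is a reweighting of $f$. Thus (2) and Lemma 18 give
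$$
|P(t)|\le\mathrm e^{\delta n}\qquad\text{for all complex }t\text{ with }|t|\le1/\rho.\tag{8}
$$
In particular, $P(1)\le\mathrm e^{\delta n}$.

**Lower bound.** The entries of $K$ lie in $[\varepsilon,1]$, so
$$R_a(s,s')R_a(y,y')\ge\varepsilon^2R_a(s,y')R_a(y,s').$$
Average over independent $y\sim\beta_a$ and $y'\sim\beta_{\bar a}$. By (4), we obtain $R_a\ge\varepsilon^2$. For $1-\varepsilon^2\delta\le t\le1$, it follows that
$$0<1+t(R_a-1)\le(1+\delta)R_a,$$
and hence $0<P(t)\le\mathrm e^{\delta n}P(1)$.

By (8), Lemma 21 applies to $Q(x)\triangleq\mathrm e^{-\delta n}P(x/\rho)$ and $J\triangleq[\rho(1-\varepsilon^2\delta),\rho]$. Here $\log Q(0)=-\delta n$, $\ell\ge\varepsilon^2\delta/2$, and $|Q|\le P(1)$ on $J$. We conclude that $\log P(1)\ge-\eta n$.

**Marginals.** Put $\sigma_a\triangleq(1-\rho^2)\beta_a+\rho^2\tau_a$. Let $D_a$ be the diagonal matrix with entries $\sqrt{\tau_a(s)/\sigma_a(s)}$, where $0/0\triangleq0$. From $\|N_a\|\le\rho$ we get
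$$A_a(1)A_a(1)^{\mathsf T}\preceq\rho^2I+(1-\rho^2)\sqrt{\beta_a}\sqrt{\beta_a}^{\,\mathsf T}.$$
Using the Cauchy–Schwarz inequality and $\sum_s\tau_a(s)=1$, we obtain, for every real vector $v$,
$$
\|A_a(1)^{\mathsf T}D_av\|_2^2\le\rho^2\sum_s\frac{\tau_a(s)v(s)^2}{\sigma_a(s)}+(1-\rho^2)\sum_s\frac{\beta_a(s)v(s)^2}{\sigma_a(s)}\le\|v\|_2^2 .
$$
Thus $D_aA_a(1)$ is a contraction. Consequently,
$$
\frac12\sum_{a\in\mathcal I}D_{\mathrm{KL}}(\tau_a\|\sigma_a)\overset{(a)}{\le}\log\mathbb E_\tau\prod_{a\in\mathcal I}D_a(x_a,x_a)=\log\frac{Z_\pi\big(T_\beta,(D_aA_a(1))_a\big)}{P(1)}\overset{(b)}{\le}(\delta+\eta)n,
$$
where step $(a)$ is Jensen's inequality, and where step $(b)$ uses (2), Lemma 18, and the lower bound on $P(1)$.

By Pinsker's inequality,
$$D_{\mathrm{KL}}(\tau_a\|\sigma_a)\ge2(1-\rho^2)^2\big(\tau_a(1)-\beta_a(1)\big)^2.$$
Since $1-\rho^2\ge2\varepsilon$, the bound on the marginals follows. ∎

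## Appendix E: Proof of Lemma 17

We make the edges hard one at a time, following the pattern of the inductions in [8], [12].

Fix $a\in\mathcal I$. Give each other edge $e\in\mathcal I\setminus\{a\}$ a matrix $K_e$ with diagonal entries one and off-diagonal entries $K_e(0,1)=c_e$ and $K_e(1,0)=c_e'$. We allow $(c_e,c_e')=(0,0)$ for a hard edge and $(c_e,c'_e)=(\varepsilon/t_e,\varepsilon t_e)$ for a soft edge. Define
$$
W_{ss'}\triangleq\sum_{\boldsymbol x:\ x_a=s,\ x_{\bar a}=s'}f(\boldsymbol x)\prod_{e\in\mathcal I\setminus\{a\}}K_e(x_e,x_{\bar e}).
$$
We claim that
$$
W_{01}W_{10}\le2\,W_{00}W_{11}.\tag{9}
$$

By (L1), the polynomial
$$
p_{f_{\mathrm l}}(\boldsymbol y)\,p^*_{f_{\mathrm r}}(\boldsymbol z)=\sum_{\boldsymbol x}f(\boldsymbol x)\prod_{e\in\mathcal I}y_e^{x_e}z_{\bar e}^{1-x_{\bar e}}
$$
is obtained from a Lorentzian polynomial by setting additional variables to one. That Lorentzian polynomial is multi-affine in $\boldsymbol y$ and $\boldsymbol z$. For each $e\ne a$, introduce a new variable $w_e$ and apply to it the operator
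$$
1\mapsto c_e,\qquad y_e\mapsto w_e,\qquad z_{\bar e}\mapsto w_e,\qquad y_ez_{\bar e}\mapsto c_e'w_e^2,
$$
extended linearly over the other variables.

The symbol of this operator is a product of nonnegative linear forms and the quadratic
$$c_e'w_e^2+w_e(u+v)+c_euv.$$
In the variables $(w_e,u,v)$, the Hessian of the quadratic has the eigenvector $(0,1,-1)$ with eigenvalue $-c_e\le0$. On the orthogonal complement, its determinant is $2c_ec_e'-2<0$. Hence it has exactly one positive eigenvalue. By (L1) and (L4), the operator preserves the Lorentzian property.

After applying all these operators, set every variable except $y_a$ and $z_{\bar a}$ to one. The result is
$$W_{01}+W_{11}y_a+W_{00}z_{\bar a}+W_{10}y_az_{\bar a}.$$
Now (L3), evaluated at $y_a=z_{\bar a}=0$, proves (9).

It follows that
$$
\inf_{t_a>0}\Big(W_{00}+W_{11}+\varepsilon t_aW_{10}+\frac{\varepsilon}{t_a}W_{01}\Big)=W_{00}+W_{11}+2\varepsilon\sqrt{W_{01}W_{10}}\le(1+2\varepsilon)(W_{00}+W_{11}).
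$$
This holds for all values of the remaining parameters $t_e$, so we may take their infimum on both sides. Thus the infimum with edge $a$ soft is at most $1+2\varepsilon$ times the infimum with edge $a$ hard. Applying this to the $n$ edges in turn proves the lemma. ∎

## Appendix F: Proofs of Proposition 8 and Corollaries 9–11

*Proof of Proposition 8.* The S-NFG is a cubic bipartite multigraph, and its valid configurations are the matchings. As long as at most $n/18$ vertices have been deleted, the average degree is at least $5/2$. The remaining graph then has a cycle of length $O(\log n)$ [26], where two parallel edges count as a cycle. Deleting such cycles repeatedly yields $j=\Omega(n/\log n)$ vertex-disjoint cycles. Let $2\ell$ be their total length.

Give weight $\theta$ to the edges of these cycles and weight $1/\theta$ to all other edges. Then $Z\ge2^j\theta^\ell$. As $\theta\to\infty$, every limit point of the Bethe minimizers is a fractional perfect matching of the chosen cycles. On such a point, the node entropies and edge entropies cancel. By compactness and continuity, $Z_{\mathrm B}/\theta^\ell\to1$. Hence $Z/Z_{\mathrm B}\ge2^{j-1}$ for large $\theta$. ∎

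*Proof of Corollary 9.* We first show that $F_{\mathrm B,\mathcal E}$ is convex, using the substitution in [1, Appendix D]. For $\boldsymbol c$ in the convex hull of the support of $f$, let $S(\boldsymbol c)$ be the maximum of $H(\lambda)+\mathbb E_\lambda[\log f]$ subject to $\lambda_a(1)=c_a$ for all $a\in\mathcal S$. Entropy duality gives
$$S(\boldsymbol c)=\inf_{\boldsymbol z>\boldsymbol0}\log\big(p_f(\boldsymbol z)/\boldsymbol z^{\boldsymbol c}\big).$$
Substitute $z_a=c_au_a$, letting $z_a\to0$ if $c_a=0$. This yields
$$
S(\boldsymbol c)+\sum_ac_a\log c_a=\inf_{\boldsymbol u>\boldsymbol0}\Big(\log p_f\big((c_au_a)_a\big)-\sum_ac_a\log u_a\Big).
$$
By (L2), this is an infimum of concave functions of $\boldsymbol c$, and so it is concave. The same argument with $p_f^*$ shows that $S(\boldsymbol c)+\sum_a(1-c_a)\log(1-c_a)$ is concave. The average of these two functions, restricted to $c_a=c_{\bar a}=b_a$, is $-F_{\mathrm B,\mathcal E}(\boldsymbol b)$.

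Thus $F_{\mathcal E}$ and $F_{\mathrm B,\mathcal E}$ are both convex and lower semicontinuous. Their convex conjugates at $\boldsymbol y\in\mathbb R^{\mathcal I}$ are $\log Z$ and $\log Z_{\mathrm B}$ for the reweighting $f(\boldsymbol x)\exp\big(\sum_{a\in\mathcal I}y_ax_a\big)$. Taking logarithms and conjugates in (1) proves the claim. (If $\mathcal C$ is empty, then so is $\mathcal L$ by (1), and both functions are identically $+\infty$.) ∎

*Proof of Corollary 10.* Let $\beta$ be uniform on pairs of bases. All its marginals satisfy $\beta_a(1)=r/n$, so $\beta\in\mathcal L$ for every wiring. On its support, $\log T_\beta$ equals the constant
$$nh(r/n)-\log(B_{\mathrm l}B_{\mathrm r})=F_{\mathrm B}(\beta).$$
By (3), $\beta$ minimizes $F_{\mathrm B}$. Hence $Z_{\mathrm B}=B_{\mathrm l}B_{\mathrm r}\,\mathrm e^{-nh(r/n)}$. Apply Theorem 7 and the estimate $\log\binom nr=nh(r/n)+O(\log n)$. ∎

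*Proof of Corollary 11.* Copy an SPA fixed point of the softened $\mathsf N_0$ to all sheets of $\tilde{\mathsf N}$. This gives a fixed point with value $Z_{\mathrm{SPA}}^m$. Letting $\varepsilon\to0$ in Lemma 13 shows that $Z_{\mathrm B}(\tilde{\mathsf N})=Z_{\mathrm B}(\mathsf N_0)^m$ for every cover. Now apply Theorem 7 with $n=km$ and the blocks in Item 3 of Example 5. ∎
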